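\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\Ort}{\mathrm{Ort}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ev}{\mathrel{|\!\!\sim}}
\newcommand{\sbs}{\subseteq}
\newcommand{\up}{{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Entrenchment and Multiple Extensions:\\ Undecidability and Its Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial entrenchment over classical propositional logic assigns a set of
extensions to each premise. We study rules built from four kinds of assertion:
entrenchment comparisons, conditionals with several conclusions, inclusions
between extension sets, and mutual inconsistency of the extensions of a premise.
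Validity of such rules is undecidable, and the rules that hold in all finitely
generated partial entrenchments have no effective axiomatization. This is so for
both maxiconsistent and weak maxiconsistent inference. For each we determine
which of the last two kinds of assertion can be kept without losing
decidability. For weak maxiconsistent inference, validity is EXPTIME-complete
with the first three kinds, and PSPACE-complete with ordinary conditionals alone.
\end{abstract}

\section{Introduction}

A nonmonotonic formalism usually answers a premise with several extensions, each
a coherent way of completing it. The abstract theory begun by Gabbay
\cite{GAB85} and developed by Kraus, Lehmann and Magidor \cite{KLM90} keeps only
their intersection. In exchange it obtains a short list of rules, the
preferential system {\bf P}, whose entailment problem is no harder than the
classical one \cite{LM92}. Is there a theory of the same kind for the extensions
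themselves?

Entrenchment relations are a natural place to ask this question. Georgatos
\cite{KG97} proposed them as a foundation for nonmonotonic inference partly
because they generate multiple extensions, and he gave two ways of doing so,
{\em maxiconsistent} and {\em weak maxiconsistent} inference. His representation
theorems, however, again concern the intersection. In particular, the
{\em partial entrenchments}, obtained by dropping linearity from the expectation
orderings of G\"ardenfors and Makinson \cite{GM94}, yield exactly the
preferential relations under maxiconsistent inference \cite{KG97,KG99}. The
entrenchments built to prove this have only complete theories as extensions. So
the theorem says little about how, in general, the extension sets of different
premises constrain one another.

For an example, suppose that one source asserts $p$, another asserts $q$, and we
do not pool them. Let $\beta$ be at least as entrenched as $\alpha$ when every
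source that implies $\alpha$ implies $\beta$. The premise $\top$ then has two
extensions, $\Cn(p)$ and $\Cn(q)$, which are compatible. The premise
$\neg(p\land q)$ has two incompatible ones. The premise $p$ has the extensions
$\Cn(p)$ and $\Cn(p\land q)$, and weak maxiconsistent inference keeps only the
stronger of the two.

We shall describe extensions with four kinds of assertion.
\begin{itemize}
\item {\em Comparisons}: one sentence is at least as entrenched as another.
\item {\em Sequents}: every extension of $\alpha$ contains one of
$\gamma_1,\dots,\gamma_k$. The case $k=1$ is Gabbay's conditional.
\item {\em Inclusions}: every extension of $\alpha$ is an extension of $\beta$.
This is the form that Cut takes for extension sets (see \cite{MAK94}).
\item {\em Orthogonality assertions}: distinct extensions of $\alpha$ are
inconsistent with each other. This is the property that Reiter proved for normal
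default theories \cite{REI80}.
\end{itemize}
A rule infers one assertion from finitely many others, just as the rules of
{\bf P} do. All sentences are propositional, and assertions are never nested.
For partial entrenchments we prove the following.
\begin{itemize}
\item {\em Undecidability}. Under either notion of inference, validity of rules
is undecidable. The rules that hold in all finitely generated partial
entrenchments are not recursively enumerable.
\item {\em The boundary}. Under maxiconsistent inference, validity becomes
decidable when either inclusions or orthogonality assertions are removed. Under
weak maxiconsistent inference, it becomes decidable when orthogonality
assertions are removed, but not when inclusions are.
\item {\em Complexity}. Under weak maxiconsistent inference, rules without
orthogonality assertions have a complete calculus, and their validity is
EXPTIME-complete. For rules made of ordinary conditionals it is PSPACE-complete,
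whereas for {\bf P} it is coNP-complete.
\end{itemize}

Nonlinear entrenchment and its filters are due to Lindstr\"om and Rabinowicz
\cite{LR91}, who used them for relational belief revision. Abstract operators
with several belief sets are studied in \cite{EHT98}. Bochman \cite{BOC01}
treats sceptical and credulous inference in epistemic states, making systematic
use of sequents with several conclusions. Comparisons alone amount to
comparative plausibility in neighbourhood models, for which Dalmonte and
Girlando \cite{DG22} give complete calculi. In the standard conditional logics
the unnested fragment has an NP-complete satisfiability problem, and PSPACE and
EXPTIME arise only through nesting \cite{FH94}. To our knowledge, the
undecidability, PSPACE and EXPTIME results above are new. The first has an
analogue in database theory, where functional and inclusion dependencies are
decidable separately and undecidable together \cite{MIT83,CV85}. In our proof,
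orthogonality plays the part of a functional dependency.

Section 2 presents partial entrenchments, and Section 3 describes their
extensions. Section 4 proves undecidability and then treats the decidable cases
for each notion of inference. Section 5 collects the results.

\section{Entrenchment Relations}

Let $\cal L$ be a propositional language with a countably infinite set of
variables, and let $\vdash$ and $\Cn$ denote classical consequence. A
{\em theory} is a deductively closed set of sentences.

\begin{definition}
A {\em partial entrenchment} is a relation $\preceq$ on $\cal L$ such that
\begin{enumerate}
\item if $\alpha\vdash\beta$ then $\alpha\preceq\beta$; \hfill (Dominance)
\item if $\alpha\preceq\beta$ and $\beta\preceq\gamma$ then
$\alpha\preceq\gamma$; \hfill (Transitivity)
\item if $\gamma\preceq\alpha$ and $\gamma\preceq\beta$ then
$\gamma\preceq\alpha\land\beta$. \hfill (Right Conjunction)
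\end{enumerate}
A {\em filter} is a theory, possibly inconsistent, that is closed upwards under
$\preceq$. For a finite set $H$ of sentences, put $\alpha\preceq_H\beta$ when
every member of $H$ that implies $\alpha$ implies $\beta$. The relations
$\preceq_H$ are the {\em finitely generated} partial entrenchments.
\end{definition}

Partial entrenchments form the class {\bf TC} of \cite{KG97}. It will be
convenient to identify sentences and theories with their sets of models.
Sentences are then the clopen sets of valuations and are written $A,B,C,\dots$.
Theories are the closed sets, a stronger theory being a smaller set. The set of
models of a filter is called a {\em cell}. We also write
\[ A\le B\qquad\mbox{for}\qquad \neg B\preceq\neg A. \]
The three postulates say exactly that $\le$ is transitive, includes $\sbs$, and
satisfies $A\cup B\le C$ whenever $A\le C$ and $B\le C$.

\begin{lemma}\label{cells}
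For a partial entrenchment the following hold.
\begin{enumerate}
\item The least filter that includes a theory $T$ is
$\up T=\{\beta\mid\gamma\preceq\beta\mbox{ for some }\gamma\in T\}$.
\item $A\le B$ iff every cell that meets $A$ meets $B$.
\item Finite unions of cells are cells. The cells included in a given cell are
exactly the cells of some partial entrenchment.
\item The cells of $\preceq_H$ are the unions of members of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\gamma\preceq\beta$ and $\gamma'\preceq\beta'$ then
$\gamma\land\gamma'\preceq\beta\land\beta'$, so $\up T$ is closed under
conjunction. The rest follows from Dominance and Transitivity.

(2) By (1), $\neg B\preceq\neg A$ iff every filter containing $\neg B$ contains
$\neg A$.

(3) Intersections of filters are filters. Given a filter $F$, relate $\alpha$ to
$\beta$ when $\alpha\land\gamma\preceq\beta$ for some $\gamma\in F$. This is a
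partial entrenchment, and its filters are the filters of $\preceq$ that include
$F$.

(4) Let $\alpha^\circ$ be the disjunction of the members of $H$ that imply
$\alpha$. Then $\alpha\preceq_H\beta$ iff $\alpha^\circ\vdash\beta$. So the
consequences of a disjunction of members of $H$ form a filter. Conversely, a
filter $F$ contains $\alpha^\circ$ for each $\alpha\in F$. There are finitely
many such sentences, and if $\gamma$ is their conjunction then
$F=\Cn(\gamma^\circ)$.
\end{proof}

When finitely many sentences are under discussion, we specify a finitely
generated entrenchment by a {\em finite model}. This is a finite set of
{\em worlds}, each carrying truth values for the variables of those sentences,
together with a family of sets of worlds, the {\em generators}. Different worlds
may carry the same truth values. Using further variables, we name the worlds by
consistent, pairwise incompatible sentences that impose these truth values. The
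generators then become the members of $H$.

\section{Maxiconsistent and Weak Maxiconsistent Extensions}

We recall the two constructions of \cite{KG97}.

\begin{definition}
Let $\Coh(\alpha)=\{\beta\mid\beta\not\preceq\neg\alpha\}$. The {\em base} of
$\alpha$ is the set of theories $T\sbs\Coh(\alpha)$. The {\em weak base} of
$\alpha$ is the set of theories $T$ such that
$T^\alpha=\{\alpha\to\beta\mid\beta\in T\}$ is included in $\Coh(\alpha)$. An
{\em extension} of $\alpha$ is a theory $\Cn(T,\alpha)$ with $T$ maximal in the
base. A {\em weak extension} of $\alpha$ is a maximal member of the weak base.
\end{definition}

A {\em trace} on $A$ is a nonempty set $U\cap A$, where $U$ is a cell. A cell is
{\em $A$-minimal} if it is minimal among the cells that meet $A$. The first part
of the next lemma is the description of extensions used in \cite{LR91,KG99}.

\begin{lemma}\label{traces}
For a partial entrenchment the following hold.
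\begin{enumerate}
\item Every cell that meets $A$ includes an $A$-minimal cell. The extensions of
$A$ are the traces on $A$ of the $A$-minimal cells.
\item Every trace on $A$ includes a minimal trace on $A$. The weak extensions of
$A$ are the minimal traces on $A$.
\item Every weak extension of $A$ is an extension of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha$ for $A$. Both bases are closed under unions of chains, so each of
their members lies in a maximal member.

A theory $T$ is in the base iff $\neg\alpha\notin\up T$, that is, iff $\up T$ is
consistent with $\alpha$. Hence the maximal members of the base are the maximal
filters consistent with $\alpha$. This is (1).

If $F$ is a filter consistent with $\alpha$, then
$\Cn(F,\alpha)^\alpha\sbs F\sbs\Coh(\alpha)$, so $\Cn(F,\alpha)$ is in the weak
base. Conversely, let $T$ be in the weak base. Each consequence of $T^\alpha$
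follows from a single member of $T^\alpha$, so $\Cn(T^\alpha)\sbs\Coh(\alpha)$.
The filter $F=\up\Cn(T^\alpha)$ is therefore consistent with $\alpha$, and
$T\sbs\Cn(F,\alpha)$. This gives (2).

For (3), a cell with a minimal trace includes an $A$-minimal cell, which must
have the same trace.
\end{proof}

Thus the weak extensions are the logically strongest extensions. Note also that
some extension of $A$, of either kind, lies in $C$ iff $A\not\le A\setminus C$.
So credulous inference is expressed by the failure of a comparison.

\section{Rules for Multiple Extensions and their Decision Problems}

\begin{definition}
The {\em assertions}, with their meanings, are the following.
\begin{center}
\begin{tabular}{lll}
comparison & $A\le B$ & $\neg B\preceq\neg A$\\
sequent & $A\ev C_1,\dots,C_k$ & each extension of $A$ lies in some $C_j$\\
inclusion & $A\sqsubseteq B$ & each extension of $A$ is an extension of $B$\\
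orthogonality & $\Ort(A)$ & distinct extensions of $A$ are disjoint
\end{tabular}
\end{center}
Here $k\ge1$, and a sequent with $k=1$ is a {\em conditional}. This is the
{\em maxiconsistent reading} of assertions. The {\em weak reading} uses weak
extensions instead. A {\em rule} consists of finitely many assertions, its
premises, and one more, its conclusion. Under a given reading, a partial
entrenchment {\em refutes} a rule if it satisfies the premises but not the
conclusion. The rule is {\em valid} if no partial entrenchment refutes it.
\end{definition}

Under both readings, $A\ev\bot$ says that no cell meets $A$.

\subsection{Undecidability}

A {\em domino system} ${\cal D}=(D,R_1,R_2)$ is a finite set $D$ of tiles with
two binary relations. Put $\epsilon_1=(1,0)$ and $\epsilon_2=(0,1)$. A
{\em tiling} of $\mathbb N^2$ or of $\mathbb Z_n^2$ is a map $\theta$ into $D$
with $(\theta(z),\theta(z+\epsilon_i))\in R_i$ for all $z$ and $i$. We use the
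following theorem of Gurevich and Koryakov (\cite{GK72}; see also \cite{BGG97}).
\begin{quote}
No decidable set of domino systems contains every system that does not tile
$\mathbb N^2$ and omits every system that tiles some $\mathbb Z_n^2$.
\end{quote}

We shall force the extensions of a fixed number of premises to fit together as a
grid lying over a small torus. Call the elements of $\mathbb Z_3^2$
{\em positions}. A {\em side} is a set $\{v,v+\epsilon_i\}$, a {\em square} is a
set $Q_v=v+\{0,1\}^2$, and a {\em face} is a side or a square. Two distinct
squares intersect in a position or in a side.

Given $\cal D$, choose consistent, pairwise incompatible sentences $X_{v,d}$, for
positions $v$ and tiles $d$, and $M_Q$, for squares $Q$. For a face $s$ put
\[
X_v=\bigcup_{d\in D}X_{v,d},\quad X_s=\bigcup_{v\in s}X_v,\quad
M(s)=\bigcup\{M_Q\mid s\not\sbs Q\},\quad A_s=X_s\cup M(s).
\]
A {\em pattern} on a square $Q$ is a map $p:Q\to D$ that respects $R_1$ and $R_2$
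along the four sides. Put $X_p=\bigcup_{v\in Q}X_{v,p(v)}$. The rule
$\rho_{\cal D}$ has the conclusion $X_{(0,0)}\ev\bot$ and these premises:
\begin{itemize}
\item[(a)] $X_u\le X_v\cup M(s)$, for each face $s$ and $u,v\in s$;
\item[(b)] $\Ort(A_s)$, for each face $s$;
\item[(c)] $X_v\sqsubseteq X_v\cup M(Q)$, for each square $Q$ and $v\in Q$;
\item[(d)] $A_Q\ev M(Q),X_{p_1},\dots,X_{p_k}$, for each square $Q$, where
$p_1,\dots,p_k$ are the patterns on $Q$.
\end{itemize}
The rule $\rho'_{\cal D}$ is obtained by replacing every $M_Q$ with $\bot$ and
deleting the premises (c), which have become trivial. It contains no inclusions.

\begin{lemma}\label{grid}
If a partial entrenchment refutes $\rho_{\cal D}$ or $\rho'_{\cal D}$, under
either reading, then $\cal D$ tiles $\mathbb N^2$.
\end{lemma}

\begin{proof}
We never use the consistency of the $M_Q$, so one argument covers both rules. It
also covers both readings, because under both every minimal trace is an
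extension and every extension is a trace.

Let ${\cal F}_v$ be the set of minimal traces on $X_v$. Let ${\cal E}_Q$ be the
set of minimal traces on $A_Q$ that lie in $X_Q$. Write $E_v$ for $E\cap X_v$. By
(a) and Lemma~\ref{cells}(2),
\begin{equation}\label{full}
\mbox{a trace on $A_s$ that lies in $X_s$ meets $X_v$ for every $v\in s$.}
\end{equation}

{\em Claim 1. For $v\in Q$, the map $E\mapsto E_v$ is a bijection from
${\cal E}_Q$ onto ${\cal F}_v$.}

Let $x\in{\cal F}_v$. By (c), $x$ is a trace on $X_v\cup M(Q)$. So some cell $U$
misses $M(Q)$ and has $U\cap X_v=x$. The trace $U\cap A_Q$ includes a minimal
trace $E$, and $E\in{\cal E}_Q$. By (\ref{full}), $E_v$ is a trace on $X_v$. It
lies in $x$, so it equals $x$. By (b), no other member of ${\cal E}_Q$ meets $x$.

Now let $E'$ be any member of ${\cal E}_Q$. By (\ref{full}), $E'_v$ is a trace on
$X_v$, so it includes some $x\in{\cal F}_v$. Then $E'$ is the member just found
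for $x$, and $E'_v=x$. This proves the claim.

{\em Claim 2. Let $s=\{u,v\}$ be a side of both $Q$ and $Q'$. If
$E\in{\cal E}_Q$, $E'\in{\cal E}_{Q'}$ and $E_u=E'_u$, then $E_v=E'_v$.}

Since $M(s)\sbs M(Q)$, the set $E_u\cup E_v$ is a trace on $A_s$. By
(\ref{full}), any trace on $A_s$ inside it meets both $X_u$ and $X_v$. As $E_u$
and $E_v$ are minimal by Claim 1, that trace is all of $E_u\cup E_v$. So
$E_u\cup E_v$ is a minimal trace on $A_s$, and likewise $E'_u\cup E'_v$. They
overlap, and hence are equal by (b). This proves the claim.

For $E\in{\cal E}_{Q_v}$, let $\sigma_iE$ be the member of
${\cal E}_{Q_{v+\epsilon_i}}$ that agrees with $E$ at $v+\epsilon_i$. By Claim 2
it also agrees with $E$ at $w=v+\epsilon_1+\epsilon_2$. Therefore
$\sigma_1\sigma_2E$ and $\sigma_2\sigma_1E$ are members of ${\cal E}_{Q_w}$ that
agree with $E$ at $w$. By Claim 1 they are equal.

Since the conclusion fails, ${\cal F}_{(0,0)}$ is nonempty, and we can choose
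$E^0\in{\cal E}_{Q_{(0,0)}}$. By (d), each $E\in{\cal E}_{Q_v}$ lies in $X_p$ for
a pattern $p$, which is unique by (\ref{full}). Call $p(v)$ the tile of $E$. The
tile of $\sigma_iE$ is then $p(v+\epsilon_i)$. As $\sigma_1$ and $\sigma_2$
commute, giving $(i,j)$ the tile of $\sigma_1^i\sigma_2^jE^0$ defines a tiling of
$\mathbb N^2$.
\end{proof}

\begin{lemma}\label{torus}
Suppose that $\cal D$ tiles some $\mathbb Z_n^2$. Then a finite model refutes
$\rho_{\cal D}$ under both readings, and a finite model refutes $\rho'_{\cal D}$
under the weak reading.
\end{lemma}

\begin{proof}
Repeating the tiling $\theta$, we may assume that $3$ divides $n$. Take each
point $z\in\mathbb Z_n^2$ as a world lying in $X_{z\bmod3,\,\theta(z)}$. A
{\em lift} of a position, side or square $s$ is a singleton, side or square of
$\mathbb Z_n^2$ that reduces to $s$ modulo $3$. The lifts of $s$ partition the
points in $X_s$. If $s$ belongs to the square $Q$, they are the intersections of
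$X_s$ with the lifts of $Q$. Each lift of a square lies in $X_p$ for a pattern
$p$.

For $\rho_{\cal D}$, add a world $m_Q$ in each $M_Q$. The generators are the sets
$\{m_Q\}$ and $\{m_Q\}\cup\hat Q$, where $Q$ is a square and $\hat Q$ is a lift
of $Q$. A generator that meets $X_u$ and misses $M(s)$ is of the second form,
with $s\sbs Q$. So (a) holds.

Let $A$ be $A_s$ for a face $s$, or let $A$ be $X_v\cup M(Q)$ with $v\in Q$ and
let $s$ be the position $v$. In both cases some squares $Q'$ have
$m_{Q'}\notin A$, and $s$ belongs to all of these. So the $A$-minimal cells are
the sets $\{m_{Q'}\}$ with $m_{Q'}\in A$ and the sets $\{m_{Q'}\}\cup\hat Q'$
with $m_{Q'}\notin A$. Their traces are the singletons $\{m_{Q'}\}\sbs A$ and the
lifts of $s$. These are pairwise disjoint, so they are the extensions of $A$
under both readings. The extensions of $X_v$ are the lifts of $v$. Hence (b), (c)
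and (d) hold, and the conclusion fails.

For $\rho'_{\cal D}$, the worlds are the points alone. For each square $Q$ and
lift $\hat Q$, take the generator consisting of $\hat Q$ and all points outside
$X_Q$. Every generator meets every $X_v$, so (a) holds and the conclusion fails.
Let $s$ be a face. Every lift of $s$ is a trace on $X_s$, as we see by taking
$Q\supseteq s$. For arbitrary $Q$, the set $\hat Q\cap X_s$ is empty or is a lift
of $Q\cap s$, so it extends to a lift of $s$. The other points of that lift lie
outside $X_Q$, so the generator includes the whole lift. The minimal traces on
$X_s$ are therefore exactly the lifts of $s$, which gives (b) and (d).
\end{proof}

\begin{theorem}\label{undecidable}
Under either reading, no decidable set of rules contains every valid rule and
omits every rule refuted by a finitely generated partial entrenchment. Under the
weak reading, this remains true for rules without inclusions.
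\end{theorem}

\begin{proof}
By Lemmas~\ref{grid} and~\ref{torus}, the preimage of such a set under the
computable map ${\cal D}\mapsto\rho_{\cal D}$, respectively
${\cal D}\mapsto\rho'_{\cal D}$, would contradict the theorem of Gurevich and
Koryakov.
\end{proof}

\begin{corollary}
In each case of Theorem~\ref{undecidable}, validity is undecidable over every
class of partial entrenchments that contains the finitely generated ones. The
rules that hold in all finitely generated partial entrenchments are not
recursively enumerable.
\end{corollary}

\begin{proof}
The first statement is immediate. Whether $\preceq_H$ refutes a rule can be
decided by truth tables, using Lemmas~\ref{cells}(4) and~\ref{traces}. So the
rules refuted by some $\preceq_H$ are recursively enumerable. If the remaining
rules were too, they would form a decidable set.
\end{proof}

\subsection{Maxiconsistent Inference}

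Under the maxiconsistent reading, undecidability needs both inclusions and
orthogonality. We prove this by decomposing an entrenchment into chains of
cells. The use of chains goes back to \cite{LR91} and to the small model
arguments of \cite{LM92,FH94}.

Fix a rule. An {\em atom} is an atom of the finite Boolean algebra generated by
its sentences. In this subsection $A$ and $B$ are unions of atoms.

\begin{definition}
A {\em ladder} is a chain of cells
$\emptyset=U_0\subset U_1\subset\dots\subset U_l$ with the following property for
$1\le j\le l$. If $B_j$ is the union of the atoms missed by $U_{j-1}$, then $U_j$
meets $B_j$, and every cell inside $U_j$ that meets $B_j$ has the same trace on
$B_j$ as $U_j$.
\end{definition}

\begin{lemma}\label{ladder}
If $U_j$ is the first member of a ladder to meet $A$, then $U_j\cap A$ is an
extension of $A$. Every $A$-minimal cell is the first member of some ladder to
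meet $A$.
\end{lemma}

\begin{proof}
In the first statement $A\sbs B_j$, so an $A$-minimal cell inside $U_j$ has the
trace $U_j\cap A$.

Let $U$ be $A$-minimal, and suppose that $U_{j-1}\sbs U$ has been constructed and
misses $A$. Then $U$ meets $B_j$. By Lemmas~\ref{cells}(3) and~\ref{traces}(2),
some cell $V\sbs U$ has a trace on $B_j$ that is minimal among the traces of
cells inside $U$. Then $U_j=U_{j-1}\cup V$ continues the ladder. Each step meets
a new atom, so some $U_j$ meets $A$, and this $U_j$ equals $U$.
\end{proof}

\begin{theorem}
Under the maxiconsistent reading, validity of rules without inclusions is
coNP-complete.
\end{theorem}

\begin{proof}
The rule with no premises and conclusion $\top\ev C$ is valid iff $C$ is a
tautology. This gives hardness.

Suppose that a rule is refuted. Call the left-hand sentences of its assertions,
and the arguments of $\Ort$, its antecedents. The failure of the conclusion, with
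antecedent $A_0$, is witnessed by one or two $A_0$-minimal cells. Take a ladder
for each witness, as in Lemma~\ref{ladder}. Let $\cal H$ consist of the members
of these ladders that are the first to meet some antecedent.

Evaluate assertions as though the cells were the unions of members of $\cal H$.
True comparisons remain true. For an antecedent $A$, an $A$-minimal member of
$\cal H$ is the first of its ladder to meet $A$, so its trace is one of the
original extensions. Hence the other premises remain true. The witnesses remain
$A_0$-minimal, so the conclusion still fails.

For $U,U'\in{\cal H}$ and sentences $A,C$ of the rule, choose one valuation from
each nonempty set among
\[ U\cap A,\quad (U\cap A)\setminus C,\quad U\setminus U',\quad
(U\cap A)\setminus U',\quad U\cap U'\cap A. \]
Restricting $\cal H$ to the chosen valuations changes the truth value of no
assertion in the rule. The result is a finite model of polynomial size, which can
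be guessed and checked in polynomial time.
\end{proof}

\begin{theorem}
Under the maxiconsistent reading, validity of rules without orthogonality
assertions is decidable.
\end{theorem}

\begin{proof}
A {\em ranking} $\pi$ is a nonempty sequence $L_1,\dots,L_l$ of disjoint nonempty
sets of atoms. A {\em labelled ranking} $r$ is a ranking together with a label
$x(\omega)$ for each atom $\omega$ in it. Regard the pair $(\omega,x(\omega))$ as
a world lying in $\omega$. Let $r_j$ be the set of these pairs with
$\omega\in L_1\cup\dots\cup L_j$, so that $r_0=\emptyset$.

We evaluate assertions in a set $\cal R$ of labelled rankings as follows. The
comparison $A\le B$ holds if every $r_j$ that meets $A$ meets $B$. The extensions
of $A$ are the sets $r_j\cap A$, where $r\in{\cal R}$ and $j$ is least such that
$r_j$ meets $A$. Call $\cal R$ {\em admissible} if, for $r,r'\in{\cal R}$,
\[ r'_1\sbs r_j\ \mbox{ and }\ r'_1\not\sbs r_{j-1}\quad\mbox{imply}\quad
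r_j\setminus r_{j-1}\sbs r'_1. \]

{\em If a partial entrenchment refutes the rule, so does an admissible
$\cal R$.} For each ladder with $l\ge1$, let $L_j$ consist of the atoms first met
by $U_j$, and label $\omega\in L_j$ by $U_j\cap\omega$. The map
$E\mapsto\{(\omega,E\cap\omega)\mid E\cap\omega\ne\emptyset\}$ is injective. By
Lemma~\ref{ladder} it sends the extensions of $A$ onto its extensions in
$\cal R$. Comparisons keep their truth values too, since a failure of $A\le B$ is
witnessed by an $A$-minimal cell. The hypothesis of admissibility implies that
$U'_1$ lies in $U_j$ and meets $B_j$, and its conclusion then follows from the
definition of a ladder.

{\em If a finite admissible $\cal R$ refutes the rule, so does a finite model.}
For each $r$ add a new world $t_r$, lying in an atom of the set $L_1$ of $r$. The
generators are $U_{r,1}=r_1$ and $U_{r,j}=r_j\cup\{t_r\}$ for $j\ge2$. Since
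$U_{r,j}$ meets the same atoms as $r_j$, comparisons are unchanged. An
$A$-minimal cell is a generator $U_{r,j}$ with $j$ least for $A$, and its trace
is $r_j\cap A$. Conversely, let $j$ be least such that $r_j$ meets $A$, and take
an $A$-minimal $U_{r',i}\sbs U_{r,j}$. If $i\ge2$, then $t_{r'}\in U_{r,j}$, so
$r'=r$ and $i=j$. If $i=1$, admissibility gives $r'_1\cap A=r_j\cap A$. So the
extensions are unchanged.

Finally, introduce a relation symbol $R_\pi$ for each of the finitely many
rankings $\pi$, with one place for each atom in $\pi$. Its tuples represent the
labellings of $\pi$ in $\cal R$. A comparison or a sequent says that certain
$R_\pi$ are empty. An inclusion and admissibility are, respectively, conjunctions
of sentences of the forms
\[
\forall\bar x\,\Bigl(R_\pi(\bar x)\to\bigvee_{\pi'}\exists\bar y\,
R_{\pi'}(\bar x',\bar y)\Bigr),\qquad
\forall\bar x\,\bigl(R_\pi(\bar x)\to\neg\exists\bar y\,
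R_{\pi'}(\bar x',\bar y)\bigr).
\]
Here $\bar x'$ lists the variables of $\bar x$ for the atoms whose labels must
agree: those of the common extension in the first case, and those of $L'_1$ in
the second. So a computable sentence of the guarded fragment of first-order logic
says that $\cal R$ is admissible and refutes the rule. Satisfiability in the
guarded fragment is decidable, and every satisfiable sentence has a finite model
\cite{GRA99}. By the two implications above, the sentence is satisfiable iff the
rule is not valid.
\end{proof}

\subsection{Weak Maxiconsistent Inference}

Throughout this subsection assertions have the weak reading. We first turn
assertions other than orthogonality into conditions on $\le$.

\begin{definition}
A {\em constraint} is a tuple $(A,P;N_1,\dots,N_k)$ of sentences, with $P\sbs A$
and $k\ge0$. It holds if, for every sentence $S$ with $P\sbs S\sbs A$,
\[ A\le S\cup N_j\mbox{ for all }j\qquad\mbox{implies}\qquad A\le S. \]
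\end{definition}

\begin{lemma}\label{translate}
For a partial entrenchment the following hold.
\begin{enumerate}
\item $A\le B$ iff the constraint $(A\cup B,B;\,)$ holds.
\item $A\ev C_1,\dots,C_k$ iff
$(A,\emptyset;A\setminus C_1,\dots,A\setminus C_k)$ holds.
\item $A\sqsubseteq B$ iff both $(A,\emptyset;A\setminus B)$ and
$(A\cap B,\emptyset;B\setminus A)$ hold.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate. For the others we show that
$(A,\emptyset;N_1,\dots,N_k)$ holds iff
\begin{equation}\label{absorb}
\mbox{every minimal trace on $A$ is the trace of a cell that misses some $N_j$.}
\end{equation}
Assume (\ref{absorb}), and let $S\sbs A$ with $A\not\le S$. Some trace on $A$
misses $S$, and hence so does a minimal one. The cell given by (\ref{absorb})
shows that $A\not\le S\cup N_j$ for some $j$.

Conversely, assume the constraint and let $E$ be a minimal trace on $A$. Suppose
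that for each $j$ some sentence $S_j\sbs A\setminus E$ has $A\le S_j\cup N_j$.
Then the constraint gives $A\le\bigcup_jS_j$, which is impossible because $E$
misses this union. So for some $j$ we have $A\not\le S\cup N_j$ for all sentences
$S\sbs A\setminus E$. The sentences $\neg(S\cup N_j)$ are closed under
conjunction, so by Lemma~\ref{cells}(1) they generate a filter that omits
$\neg A$. Its cell meets $A$ and misses $N_j$. It also misses the open set
$A\setminus E$, which is the union of the sentences $S$. By minimality its trace
is $E$.

Part (2) is the case $N_j=A\setminus C_j$. In (3), either side implies that all
minimal traces on $A$ lie in $B$. These are then traces on $A\cap B$, and every
trace on $A\cap B$ includes one of them. So $A$ and $A\cap B$ have the same
minimal traces. By (\ref{absorb}), the second constraint says that each of them
is a trace on $B$. Such a trace is minimal on $B$, since any trace on $B$ inside
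it is a trace on $A\cap B$.
\end{proof}

Let $K$ be a finite set of constraints $(A_i,P_i;N_{i1},\dots,N_{ik_i})$, for
$1\le i\le m$. Its {\em calculus} derives judgements $G\lhd Z$ between sentences.
The axioms are the judgements with $G\sbs Z$. For each $i$ there is one
inference, applicable when $P_i\sbs Z$:
\[
\frac{A_i\lhd(Z\cap A_i)\cup N_{ij}\ \ (1\le j\le k_i)\qquad\quad
G\lhd Z\cup A_i}{G\lhd Z}.
\]
We call the last premise the main premise and the others the side premises.
Without side premises, this is essentially the rule for comparative plausibility
in \cite{DG22}.

\begin{theorem}\label{calculus}
Let $K$ be a finite set of constraints.
\begin{enumerate}
\item There is a least partial entrenchment satisfying $K$, and in it $G\le Z$
iff $G\lhd Z$ is derivable.
\item Let $(A,P;N_1,\dots,N_k)$ be a constraint, let $s$ be a new variable, and
put $S=P\cup(A\cap s)$. The constraint holds in every partial entrenchment
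satisfying $K$ iff $A\lhd S$ is derivable in the calculus of $K$ enlarged by the
comparisons $A\le S\cup N_j$, for $1\le j\le k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In an entrenchment satisfying $K$, the side premises give
$A_i\le Z\cap A_i$. Hence $Z\cup A_i\le Z$, and the inference is sound.

Derivability is preserved when $Z$ is enlarged. Say that $i$ is enabled at $Z$ if
$P_i\sbs Z$ and the side premises are derivable. This too is preserved when $Z$
is enlarged. Obtain $\cl(Z)$ from $Z$ by adding $A_i$ for enabled $i$ until
nothing changes. Then $\cl(Z)$ is the least sentence $Y\supseteq Z$ that includes
$A_i$ for all $i$ enabled at $Y$, so $\cl$ is a closure operator. Following main
premises shows that $G\lhd Z$ is derivable iff $G\sbs\cl(Z)$. Thus $\lhd$ is the
relation $\le$ of a partial entrenchment. It satisfies the $i$th constraint,
whose hypothesis for $S$ says that $i$ is enabled at $S$.

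(2) If $A\lhd S$ is not derivable, then (1) gives an entrenchment that satisfies
$K$ and violates the constraint at $S$. Suppose it is derivable. Take an
entrenchment satisfying $K$ and a sentence $S'$ with $P\sbs S'\sbs A$ and
$A\le S'\cup N_j$ for all $j$. Substituting $S'$ for $s$ in the derivation fixes
$K$ and turns $S$ into $S'$. By soundness, $A\le S'$.
\end{proof}

In particular, any finite body of comparisons, sequents and inclusions
determines a least partial entrenchment that satisfies it under the weak reading.

\begin{lemma}\label{upper}
Validity of rules without orthogonality assertions is in EXPTIME. Validity of
rules made of comparisons and conditionals is in PSPACE.
\end{lemma}

\begin{proof}
By Lemma~\ref{translate} and Theorem~\ref{calculus}, it suffices to decide
derivability of $A\lhd S$, where $S\sbs A$. By adding the comparison $A\le A$ we
may assume that $A$ is one of the $A_i$.

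In a derivation, every left side is some $A_i$. Every right side comes from $S$
by applying the maps $Z\mapsto Z\cup A_i$ and $Z\mapsto(Z\cap A_i)\cup N_{ij}$.
At any one valuation, each of these maps either leaves membership unchanged or
overwrites it with a constant. So in a composition we may delete all applications
of a map except the last. Right sides are therefore named by lists of maps
without repetition. There are exponentially many such names, each of polynomial
length, and $\sbs$ can be tested on them in polynomial space. Closing the set of
named axioms under the inferences takes exponential time.

For comparisons and conditionals we may assume that each constraint has exactly
one sentence $N_i$, and that $N_i\sbs A_i$. (For a comparison take $N_i=A_i$.)
Put $v_iZ=(Z\cap A_i)\cup N_i$, which lies in $A_i$. Given a preorder $T$ on the
indices, define judgements $[i,Z,d]$, for $d\ge1$, inductively:
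\begin{itemize}
\item[(i)] $[i,Z,d]$ holds if $A_i\sbs Z$;
\item[(ii)] $[i,Z,d]$ holds if $P_l\sbs Z$, $[l,v_lZ,d-1]$ and
$[i,Z\cup A_l,d]$, for some $l$;
\item[(iii)] $[i,Z,d]$ holds if $P_l\sbs Z$, $[l,v_lZ,d]$ and $i\,T\,l$, for
some $l$.
\end{itemize}
These judgements are preserved when $Z$ or $d$ is increased. Each clause has at
most one premise at level $d$, so a nondeterministic search stores one judgement
per level. By Savitch's theorem, judgements with $d\le m+1$ can be decided in
polynomial space. Call $T$ correct if $i\,T\,l$ implies $A_i\lhd A_l$. For
correct $T$, Theorem~\ref{calculus}(1) shows that $[i,Z,d]$ implies $A_i\lhd Z$.

Start with the identity as $T$. Whenever $[l,A_i,m+1]$ holds, add $(l,i)$ to $T$
and take the transitive closure. This preserves correctness and stops after at
most $m^2$ additions. For the final $T$, let $h(i)\le m$ be the number of $l$
with $l\,T\,i$. It remains to show that
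\[ Z\sbs A_i\ \mbox{ and }\ A_i\lhd Z\qquad\mbox{imply}\qquad[i,Z,h(i)]. \]

We use induction on the size of the derivation. Its chain of main premises gives
sets $Z_0=Z$ and $Z_q=Z_{q-1}\cup A_{l_q}$, for $1\le q\le t$, with
$A_i\sbs Z_t$. The induction hypothesis, applied to the side premises, gives
$[l_q,v_{l_q}Z_{q-1},h(l_q)]$. Since $Z\sbs A_i$, the first $q$ steps can be
repeated by (ii) starting from $A_i$. This yields $[l_q,A_i,m+1]$, so
$l_q\,T\,i$ for every $q$.

Now follow the chain from $Z$ at level $h(i)$. As long as $i\,T\,l_q$ fails we
have $h(l_q)<h(i)$, and step $q$ is an instance of (ii). At the first $q$ with
$i\,T\,l_q$ we have $h(l_q)=h(i)$, and we finish by (iii). If there is no such
$q$, we finish by (i).
\end{proof}

\begin{lemma}\label{lower}
Validity of rules with conclusion $\top\ev\bot$ is PSPACE-hard when the premises
are conditionals. It is EXPTIME-hard when they are sequents with at most two
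conclusions.
\end{lemma}

\begin{proof}
Consider an alphabet $\Sigma$ with a nonempty set of accepting symbols, an index
set $I$, and maps $f_{ab}:\Sigma^n\to\Sigma^n$ for $a,b\in I$. The maps are given
by tables that determine the $t$th symbol of $f_{ab}(c)$ from $t$ and the symbols
of $c$ in places $t-1,t,t+1$. The {\em winning} words form the least set that
contains every word with an accepting symbol, and contains $c$ whenever, for some
$a$, it contains $f_{ab}(c)$ for all $b$.

Take words to be configurations of a Turing machine in space $n$. For $|I|=1$,
deciding whether a given word $c_0$ is winning is PSPACE-hard. For $|I|=2$ it is
EXPTIME-hard, since alternating polynomial space equals EXPTIME \cite{CKS81}: let
$a$ select the move in existential states and $b$ in universal states.

{\em The rule.} Let $W$ consist of the worlds $(r,t,\sigma)$ and $g^r_{ab}$, for
$r\in\{0,1\}$, $1\le t\le n$, $\sigma\in\Sigma$ and $a,b\in I$, and one more
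world $*$. Name them by consistent sentences that partition $\top$. Call $*$, and
the worlds $(r,t,\sigma)$ with $\sigma$ accepting, accepting worlds. A word $c$
has the two copies $c^r=\{(r,t,c_t)\mid 1\le t\le n\}$. Let $A^r_a$ consist of
all $(r,t,\sigma)$ and all $g^r_{ab}$ with the given $r$ and $a$. The premises
are:
\begin{itemize}
\item[(a)] $\{(1-r,t,\sigma)\}\le\{g^r_{ab}\}\cup Y$, for each table entry of
$f_{ab}$ that produces $\sigma$ in place $t$, where $Y$ is copy $r$ of the at
most three symbols read by that entry;
\item[(b)] $W\le\{w\}$, for each accepting world $w$;
\item[(c)] for each $r$ and $a$, the sequent with left side $A^r_a$ and
conclusions $\neg g^r_{ab}$, for $b\in I$;
\item[(d)] $c_0^0\cup\{*\}\ev\{*\}$.
\end{itemize}

{\em If $c_0$ is winning, the rule is valid.} Assume the premises. We show by
induction that $W\le c^r$ for every winning $c$ and both $r$. If $c$ has an
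accepting symbol, use (b). Otherwise take $a$ as in the definition of winning. By
(a), $f_{ab}(c)^{1-r}\le c^r\cup\{g^r_{ab}\}$. So $W\le c^r\cup\{g^r_{ab}\}$ for
every $b$. By (c) and Lemma~\ref{translate}, $A^r_a\le c^r$. As $A^r_a$ contains
an accepting world, $W\le c^r$.

In particular $W\le c_0^0$. The constraint for (d), with $S=\emptyset$, gives
$\{*\}\le\emptyset$. Hence $W\le\emptyset$, that is, $\top\ev\bot$.

{\em If $c_0$ is not winning, a finite model refutes the rule.} Its generators
are the complements of the sets
\[ Z=c^r\cup\{g^r_{ab}\}\cup f_{ab}(c)^{1-r}, \]
where neither $c$ nor $f_{ab}(c)$ is winning. For every $c$ that is not winning,
and all $r$ and $a$, some $b$ gives such a set. A comparison $A\le B$ holds iff
every $Z$ that includes $B$ includes $A$. So (a) holds. No $Z$ contains an
accepting world, so (b) holds.

For (c), consider a trace $A^r_a\setminus Z$ that contains $g^r_{ab}$ for all
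$b$. Then $Z\cap A^r_a=c^r$ for some $c$ that is not winning. For a suitable $b$,
the set $A^r_a\setminus(c^r\cup\{g^r_{ab}\})$ is a strictly smaller trace. So
every minimal trace omits some $g^r_{ab}$. For (d), every generator contains $*$
and some generator misses $c_0^0$. The conclusion fails because there is a
nonempty generator.

{\em Removing the comparisons.} Each comparison can be written $B\le P$ with $B$
and $P$ disjoint. Take one new variable $q$, and replace each comparison by the
two conditionals
\[ P\cup(B\cap q)\ev P,\qquad P\cup(B\setminus q)\ev P. \]
They imply $B\cap q\le P$ and $B\setminus q\le P$, so a valid rule stays valid.

Given a finite model refuting the old rule, split each world into two copies,
with $q$ true and $q$ false. Replace each generator by all its selections, that
is, all sets consisting of exactly one copy of each of its worlds. On an old
sentence, the minimal traces are the selections of the old minimal traces. So the
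old sequents keep their truth values. If a selection meets $B\cap q$, it also
meets $P$, and switching its worlds in $B\cap q$ to the other copy gives a
strictly smaller trace on $P\cup(B\cap q)$. So the first new conditional holds,
and by symmetry so does the second.
\end{proof}

Lemmas~\ref{upper} and~\ref{lower} give our last theorem.

\begin{theorem}
Under the weak reading, validity of rules without orthogonality assertions is
EXPTIME-complete, and it is already so for sequents with at most two conclusions.
Validity of rules made of conditionals is PSPACE-complete, whether or not
comparisons are also allowed.
\end{theorem}

\section{Conclusion}

Table~\ref{summary} collects the results. Its first entry was known: it follows
from the representation of preferential relations in \cite{KG97,KG99} together
with \cite{LM92}.

\begin{table}[h]
\centering
{\small
\begin{tabular}{lll}
Assertions allowed & Maxiconsistent & Weak maxiconsistent\\ \hline
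conditionals & coNP-complete & PSPACE-complete\\
comparisons, sequents & coNP-complete & EXPTIME-complete\\
comparisons, sequents, inclusions & decidable & EXPTIME-complete\\
comparisons, sequents, orthogonality & coNP-complete & undecidable\\
all four kinds & undecidable & undecidable
\end{tabular}}
\caption{Validity of rules over partial entrenchments.}\label{summary}
\end{table}

The two notions of inference have the same conditionals on the weakly
disjunctive partial entrenchments of \cite{KG97}. The table shows how far apart
they are on the whole class. Under both, the three postulates of partial
entrenchment already generate extension sets whose laws are undecidable. This
does not exclude representation theorems whose postulates quantify over theories.
It shows that no such theorem can yield a decision procedure for the rules
considered here or, in the finitely generated case, a complete effective
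calculus.

Two questions remain open here. We have not determined the complexity of the
entry marked decidable. Nor have we determined whether, in the undecidable cases,
the rules valid over all partial entrenchments are recursively enumerable.

\end{document}
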